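# A converse to Hebb's rule for stable threshold networks over undirected signed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric threshold networks can oscillate when their nodes are updated in parallel, and heavy enough self-loops prevent this. Loops of bounded weight suffice for sparse graphs. They also suffice for graphs built by Hebb's rule, as long as each node is active in boundedly many patterns. We prove that, for edge weights $\pm1$, every example is a sum of these two.

Suppose that loops of weight at most $h$ make the parallel dynamics converge to fixed points for every threshold vector. Then, off the diagonal, the interaction matrix is a sum of matrices $\xi\xi^T$, with $\xi\in\{-1,0,1\}^n$ and each node active in at most $2h$ patterns, plus $(2h)^{O(1)}$ signed forests. With $(2h)^{O(h)}$ forests, the number of patterns at each node can be reduced to the weight of its loop, which is optimal. Conversely, $s$ patterns per node plus $r$ forests are stabilized by loops of weight $s+2r$ under every periodic update scheme. It follows that the least stabilizing loop weight can be efficiently approximated within a polynomial of its value. We also characterize the hereditary graph classes whose maximum cut exceeds half of the edges by only $O(n)$.

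**Keywords:** discrete dynamical systems, threshold networks, signed graphs, stability index, Hebb's rule, maximum cut

## 1. Introduction

Threshold networks go back to the neuron model of McCulloch and Pitts [17]. Hopfield [13] turned their symmetric version into an associative memory by choosing the weights according to Hebb's rule, that is, as a sum of matrices $\xi\xi^T$, one for each stored pattern $\xi$. With symmetric weights, every parallel orbit ends in a fixed point or in a cycle of length two [9]. The cycles disappear when the weight matrix is positive semidefinite [7], as a Hebbian matrix is if its diagonal is kept. They also disappear, for a different reason, when the graph is sparse compared with the weight of the self-loops.

Which graphs admit only fixed points, whatever the thresholds? Goles and Ruz [10] answered this for unsigned graphs. Goles, Montealegre, Ríos-Wilson and Sené [8] extended the answer to signed graphs with loops of weight $-1$, $0$ or $1$: a certain *stability index* must be negative on every induced subgraph. Their stated aim is to understand how the structure of the graph governs the dynamics. They point out that the index involves an NP-hard quantity, and they propose studying forbidden subgraphs, which they do up to four nodes.

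In this article we allow loops of any weight $h$ and determine the structure of the signed graphs that they stabilize, up to a polynomial change in $h$. The two mechanisms above turn out to be the only ones. If a signed graph with loops of weight at most $h$ has only fixed points for all thresholds, then its interaction matrix satisfies, off the diagonal,

$$W=\sum_j\xi_j\xi_j^T+R,\qquad \xi_j\in\{-1,0,1\}^n .$$

Here each node is active in at most $2h$ patterns, and $R$ is a sum of polynomially many (in $h$) signed forests (Theorem 1 and Corollary 1). No bound depends on the size of the network. If we allow $(2h)^{O(h)}$ forests, then a node whose loop has weight $\ell$ is active in at most $\ell$ patterns (Theorem 2). This is exactly the number that Hebb's rule would give, and it cannot be lowered.

The closest earlier results assume a lower bound on the least eigenvalue of $W$. Under that assumption, work of Hoffman [12], of Kim, Koolen and Yang [16] and, for signed graphs, of Cao, Koolen, Liu and Yang [3] shows that the graph consists of near-cliques with small overlaps and a remainder of bounded degree. These proofs use Ramsey's theorem together with small forbidden subgraphs, such as a large star or a node joined to half of a large clique.

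Our hypothesis is much weaker, and that method does not apply to it. Both of those subgraphs are stabilized by loops of weight 3, whatever their size. Moreover, there are graphs that need arbitrarily heavy loops although all their small subgraphs are forests. We retain from these works the idea of growing a pattern from a clique.

Our hypothesis can also be read as a bound on the maximum cut of every induced subgraph. Graphs with a small maximum cut are known to contain large cliques [1, 15], and to be within $o(n^2)$ edge changes of a disjoint union of cliques [14, 15]. That conclusion is empty for graphs with $o(n^2)$ edges. For hereditary classes with maximum cut $|E|/2+O(n)$, we obtain a description at every density, with an error of $O(n)$ edges (Corollary 3). The proof uses the clique theorem of Jin, Milojević, Tomon and Zhang [15] and a rounding argument of Carlson, Kolla, Li, Mani, Sudakov and Trevisan [4].

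### 1.1. Structure of the article

Section 2 fixes the notation and states the results we quote. Section 3 defines the stability ratio and relates it to the dynamics. Section 4 proves the structure theorem and gives lower bounds for its parameters. Section 5 proves the converse to Hebb's rule. Section 6 contains the consequences for periodic update schemes, approximation and cuts.

## 2. Preliminaries

**Signed graphs.** A *signed graph* $(G,w)$ is a simple graph $G=(V,E)$ on $n$ nodes with a map $w:E\to\{-1,1\}$. Its *interaction matrix* $W$ has $W_{uv}=w(uv)$ on edges and zeros elsewhere. Loops will be recorded separately. A clique is *positive* if all its edges have sign $1$.

The *degeneracy* of a graph is the largest minimum degree of an induced subgraph. If it equals $d$, the nodes can be ordered so that each has at most $d$ later neighbors.

We identify a signed forest on $V$ with its interaction matrix. If a signed multigraph has an orientation with out-degrees at most $m$, then the sum of its signed edges is a sum of $2m$ signed forests. Indeed, it splits into $m$ subgraphs of out-degree at most one, and each of these is a union of two forests.

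**Threshold networks.** Let $\ell\in\mathbb Z_{\ge0}^V$ be a vector of *loop weights*, let $A=W+\operatorname{diag}(\ell)$, and let $b\in\mathbb Z^V$ be a *threshold vector*. When node $u$ is updated in a configuration $x\in\{-1,1\}^V$, it takes the sign of $(Ax)_u-b_u$, and it keeps its state if this number is zero. Negative loops are omitted because they always allow oscillations [8].

**Periodic update schemes.** A *periodic update scheme* is a finite sequence of subsets of $V$. One step of the dynamics updates these subsets in order, with the nodes of each subset updated simultaneously. The *parallel* scheme consists of the single set $V$.

We call $(G,w,\ell)$ *stable* for a scheme if, for every $b$, all periodic orbits are fixed points. When no scheme is named, the parallel one is meant. The *stabilizing weight* $\tau(G,w)$ is the least integer $h\ge1$ for which the constant loop vector $h$ gives stability.

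**Patterns and decompositions.** A *pattern* is a vector $\xi\in\{-1,0,1\}^V$. Write $M^\circ$ for the matrix $M$ with its diagonal replaced by zeros. An *$(s,r)$-decomposition* of $W$ is an identity

$$W=\sum_j(\xi_j\xi_j^T)^\circ+R,$$

where every node lies in the support of at most $s$ of the patterns $\xi_j$, and $R$ is a sum of at most $r$ signed forests.

**Known results.** Throughout, *random signs* are independent and uniform. We use Khintchine's inequality $\mathbb E|\sum_i\alpha_ig_i|\ge\frac12(\sum_i\alpha_i^2)^{1/2}$ for random signs $g_i$, and the following two results.

**Proposition 1** ([15, Theorem 1.2], with $\gamma=1/20$). *For all sufficiently large $d$, every graph with average degree $d$ and least eigenvalue at least $-d^{1/20}$ contains a clique of size at least $d^{4/5}$.*

**Proposition 2** ([5, 18]). *There is an absolute constant $c\ge1$ with the following property. For every symmetric matrix $M$ of order $m\ge2$ with zero diagonal, there is a nonnegative diagonal matrix $\Lambda$ with $\Lambda-M\succeq0$ and*
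$$\operatorname{tr}\Lambda\le c\log m\cdot\max_{y\in\{-1,1\}^m}y^TMy .$$

Proposition 2 is the dual form of the $O(\log m)$ bound on the integrality gap of the semidefinite relaxation of this maximum.

## 3. Stability ratio of a graph

For a symmetric matrix $M$ with zero diagonal, define

$$\sigma(M)=\max\left\{-\frac{y^TMy}{\|y\|_1}\;:\;y\text{ a nonzero pattern}\right\}.$$

We call $\sigma(W)$ the *stability ratio* of $(G,w)$. By [8, Lemma 3], it is the maximum of $1+\mathcal S(G[S],w)/|S|$ over nonempty $S\subseteq V$, where $\mathcal S$ is the stability index of the loopless graph. It is also the QP-Ratio objective of [2] for $-W$. It does not increase on induced subgraphs, and it is unchanged by *switching*, that is, by conjugating $W$ with a diagonal matrix of signs.

We begin with two elementary lemmas.

**Lemma 1.** *If $\sigma(W)\le s$, then every $y\in\mathbb R^V$ satisfies*
$$y^TWy\ge-s\,\|y\|_1\|y\|_\infty. \tag{1}$$

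*Proof.* By homogeneity assume $\|y\|_\infty=1$. Independently for each $u$, let $Y_u$ equal $\operatorname{sgn}y_u$ with probability $|y_u|$, and $0$ otherwise. Then $\mathbb E\,Y^TWY=y^TWy$ and $\mathbb E\|Y\|_1=\|y\|_1$. ∎

**Lemma 2.** *If a nonzero pattern $y$ satisfies $y_u(Ay)_u<0$ at every node $u$ of its support, then $(G,w,\ell)$ is not stable.*

*Proof.* Let $S$ be the support. Give the nodes outside $S$ thresholds so low that they stay in state $1$. For $u\in S$ put $b_u=\sum_{v\notin S}W_{uv}$. The parallel update then exchanges $y+\mathbf 1_{V\setminus S}$ and $-y+\mathbf 1_{V\setminus S}$. ∎

The next proposition adapts the arguments of [8, 10] to heavier loops. For unit loops at all nodes, it recovers their criterion in the form $\sigma(W)<2$.

**Proposition 3.**

1. *If $\ell_u+1>\sigma(W)$ for all $u$, then $(G,w,\ell)$ is stable for every periodic update scheme.*
2. *If $(G,w,\ell)$ is stable and $\ell_u\le h$ for all $u$, where $h\ge1$, then $\sigma(W)<2h$.*

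*Proof.* (1) Let $H(x)=-\frac12x^TAx+b^Tx$. Suppose that updating some set changes $x$ into $x+2y$, with $y\ne0$. By integrality, $y_u(Ax-b)_u\ge1$ on the support of $y$. Hence
$$H(x+2y)-H(x)=-2y^T(Ax-b)-2y^TAy\le-2\Big(\sum_u(\ell_u+1)y_u^2+y^TWy\Big)<0 .$$
So no node changes its state along a periodic orbit.

(2) Suppose that $\sigma(W)\ge2h$. Choose a nonzero pattern $y$ of minimal support with $y^TWy\le-2h\|y\|_1$. Its support has at least two nodes. Setting one nonzero coordinate $y_u$ to zero gives, by minimality,
$$y^TWy-2y_u(Wy)_u>-2h(\|y\|_1-1).$$
Thus $y_u(Wy)_u<-h\le-\ell_u$, and Lemma 2 applies. ∎

### 3.1. A sufficient condition for stability

**Proposition 4.** *If $W$ has an $(s,r)$-decomposition, then $\sigma(W)\le s+2r$. In particular, loops of weight $s+2r$ give stability for every periodic update scheme.*

*Proof.* Let $y$ be a pattern. The first part of the decomposition contributes at least $\sum_j(\xi_j\cdot y)^2-s\|y\|_1$ to $y^TWy$. Each forest has at most $\|y\|_1$ edges inside the support of $y$, so it contributes at least $-2\|y\|_1$. ∎

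Neither part can be dispensed with. A positive clique has $\sigma\le1$ but needs $n/2$ forests if no patterns are used. A star has $\sigma<2$, but its least eigenvalue is $-\sqrt{n-1}$, so it has no $(s,0)$-decomposition with $s<\sqrt{n-1}$.

## 4. Structure of graphs with bounded stability ratio

We now prove the converse of Proposition 4.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $s\ge1$ be an integer, and let $(G,w)$ be a signed graph with $\sigma(W)\le s$. Then $W$ has an $(s,(2s)^C)$-decomposition in which any two supports share at most $(2s)^C$ nodes.*

The proof has three parts. We first find positive cliques wherever the graph is dense. We then grow a family of almost orthogonal patterns from these cliques. Finally, we show that every induced subgraph has a node whose neighborhood is nearly covered by a few patterns containing it. Until the proof is complete, we assume $\sigma(W)\le s$.

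### 4.1. Dense subgraphs contain positive cliques

The first lemma is a signed version of [4, Theorem 1.1 and Lemma 3.1]. In it, $u$ and $v$ are called adjacent when $M_{uv}\ne0$.

**Lemma 3.** *Let $M$ be a symmetric integer matrix indexed by $S$, with zero diagonal, entries in $[-4,4]$, and $\sigma(M)\le s'$, where $s'\ge1$.*

1. *Let $F$ be a set of arcs $(u,v)$ between adjacent nodes, with out-degrees at most $d$. Let $T(F)$ count the triples $(u,u',v)$ such that $(u,v),(u',v)\in F$ and $u,u'$ are adjacent. For $0<\theta\le d^{-1/2}$,*
$$\theta|F|\le2s'|S|+8\theta^2T(F).$$
2. *If $m\ge64s'^2$ is an integer and the graph of $M$ has degeneracy at least $m$, then some set of $m$ nodes contains at least $m(m-1)/(256s')$ ordered adjacent pairs.*

*Proof.* (1) Put $\omega_u=e_u-\theta\sum_{v:(u,v)\in F}\operatorname{sgn}(M_{uv})e_v$, so that $1\le\|\omega_u\|_2^2\le2$. Let $y_u$ be the sign of the inner product of $\omega_u$ with a standard Gaussian vector, the same one for all $u$. Then $\mathbb E\,y_uy_{u'}=\frac2\pi\arcsin\varrho_{uu'}$, where $\varrho_{uu'}$ is the cosine of the angle between $\omega_u$ and $\omega_{u'}$.

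For adjacent $u,u'$, let $a_{uu'}$ be the number of arcs between them, and let $c_{uu'}$ be their number of common out-neighbors. Then
$$\operatorname{sgn}(M_{uu'})\varrho_{uu'}\le\theta^2c_{uu'}-\tfrac12\theta a_{uu'} .$$
If $\varrho\le\beta-\alpha$ with $\alpha,\beta\ge0$, then $\arcsin\varrho\le\frac\pi2\beta-\alpha$. Hence $M_{uu'}\mathbb E\,y_uy_{u'}\le4\theta^2c_{uu'}-\theta a_{uu'}/\pi$. Summing over ordered adjacent pairs gives $-s'|S|\le4\theta^2T(F)-\frac2\pi\theta|F|$, which implies the claim.

(2) Let $d\ge m$ be the degeneracy, and restrict $S$ to a subset of minimum degree $d$. Order it so that each node has at most $d$ later neighbors, and let $F$ be the set of edges, directed forwards. Then $|F|\ge d|S|/2$. Part 1 with $\theta=8s'/d$ gives $T(F)\ge d^2|S|/(256s')$.

The number $T(F)$ is twice the number of triangles. So the later neighbors of some node contain at least $d^2/(256s')$ ordered adjacent pairs. Enlarge this set to exactly $d$ nodes and take a random subset of size $m$. ∎

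**Lemma 4.** *There is an absolute constant $t_0$ such that, for every integer $t\ge\max(s,t_0)$, each induced subgraph of $G$ with degeneracy at least $t^{100}$ contains a positive clique of size $t$.*

*Proof.* Let $m=t^{100}$. By Lemma 3, the subgraph has a set $U$ of $m$ nodes with at least $m^2/(512s)$ ordered adjacent pairs. Proposition 2 gives a nonnegative diagonal matrix $\Lambda$ with $W[U]+\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le csm\log m$.

Put $\lambda=2048cs^2\log m$, and delete the nodes with $\Lambda_{uu}>\lambda$. There are at most $m/(2048s)$ of them, so at least $m^2/(1024s)$ ordered adjacent pairs remain. The remaining matrix $W'$ satisfies $W'+\lambda I\succeq0$. By the Schur product theorem, $|W'|+\lambda^2I\succeq0$, where the absolute value is entrywise.

The graph of positive edges has adjacency matrix $(W'+|W'|)/2$, so its least eigenvalue is at least $-\lambda^2$. Since $\mathbf 1^TW'\mathbf 1\ge-sm$, its average degree $d$ is at least $m/(2048s)-s/2\ge t^{98}$. For large $t$ we have $\lambda^2=O(t^4\log^2t)\le d^{1/20}$, and Proposition 1 gives the clique. ∎

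### 4.2. From cliques to patterns

Let $L=L_0s$, where $L_0$ is a sufficiently large absolute integer constant. Set

$$\eta=L^{-3},\qquad\varepsilon=L^{-8},\qquad k=L^{18},\qquad t=L^{40},\qquad\Delta=t^{202}.$$

All numerical inequalities between these parameters used below hold once $L_0$ is large.

Write $\langle\mu,\nu\rangle=\mu^TW\nu$. For a pattern $\xi$ and a nonempty subset $O$ of its support, let $\mu(\xi,O)$ be the vector equal to $\xi/|O|$ on $O$ and to zero elsewhere. Call a vector *flat* if its $\ell_1$-norm is at most $1$ and its $\ell_\infty$-norm is at most $1/k$. Then $|\langle\mu,\nu\rangle|\le1$ for flat $\mu,\nu$.

The next lemma limits how irregularly outside nodes can attach to a set that behaves like a clique.

**Lemma 5.** *Let $O$ be a nonempty subset of the support of a pattern $\xi$, and let $X$ be disjoint from $O$. Suppose that $z^TWz\le\beta|O|$ for all $z\in[-1,1]^O$ with $\xi\cdot z=0$. For $u\in O$ and $v\in X$, put $\alpha_{uv}=\xi(u)W_{uv}-(W\mu(\xi,O))_v$. Then*
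$$\sum_{u\in O}\Big(\sum_{v\in X}\alpha_{uv}^2\Big)^{1/2}\le2s|X|+2(s+\beta)|O| .$$

*Proof.* Let $g$ be random signs on $X$, and put $\varphi_u=\sum_vg_v\alpha_{uv}$. Note that $\sum_u\varphi_u=0$. Let $a_u=-\operatorname{sgn}\varphi_u$, let $\bar a$ be the mean of $a$ on $O$, and put $z_u=\xi(u)(a_u-\bar a)/2$. Then $z\in[-1,1]^O$, $\xi\cdot z=0$ and $2z^TWg=-\sum_u|\varphi_u|$.

Apply (1) to $g+z$ and use $\mathbb E\,g^TWg=0$. This gives $\sum_u\mathbb E|\varphi_u|\le s|X|+(s+\beta)|O|$. Khintchine's inequality finishes the proof. ∎

A *seed* is a positive clique of size $t$. A node $v$ has *type* $c\in\{-1,0,1\}$ on a seed $K$ if $W_{uv}=c$ for at least $(1-\varepsilon)t$ nodes $u\in K$. If it has no type, it is *mixed* on $K$. The nodes of $K$ have type $1$. Put $\mu_K=\mathbf 1_K/t$.

**Lemma 6.** *Fewer than $k$ nodes are mixed on any given seed.*

*Proof.* Suppose that $X$ is a set of $k$ nodes mixed on $K$. Apply Lemma 5 with $O=K$, $\xi=\mathbf 1_K$ and $\beta=0$.

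For $v\in X$, two independent uniform nodes $u,u'\in K$ have $W_{uv}\ne W_{u'v}$ with probability at least $\varepsilon$. So the variance $t^{-1}\sum_u\alpha_{uv}^2$ is at least $\varepsilon/2$. Also $\sum_v\alpha_{uv}^2\le4k$ for each $u$. The left side in Lemma 5 is therefore at least
$$\frac1{2\sqrt k}\sum_{u,v}\alpha_{uv}^2\ge\frac{\varepsilon t\sqrt k}4=\frac{Lt}4 .$$
The right side is at most $4st$, a contradiction. ∎

Let $K,K'$ be seeds, not necessarily disjoint. Choose $u,u'\in K$ and $v,v'\in K'$ independently and uniformly. By Lemma 6, each of the events $W_{uv}\ne W_{uv'}$ and $W_{uv'}\ne W_{u'v'}$ has probability at most $k/t+2\varepsilon\le3\varepsilon$. Hence a single value $c(K,K')\in\{-1,0,1\}$ occupies at least a fraction $1-6\varepsilon$ of the entries of $W$ in $K\times K'$. This value is symmetric in $K$ and $K'$, it satisfies $c(K,K)=1$, and
$$|\langle\mu_K,\mu_{K'}\rangle-c(K,K')|\le12\varepsilon. \tag{2}$$

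Fix a maximal family of seeds $(K_j)$ such that $c(K_i,K_j)=0$ for $i\ne j$. Let $\xi_j(v)$ be the type of $v$ on $K_j$, or $0$ if $v$ is mixed. Let $Q_j$ be the support of $\xi_j$.

**Lemma 7.** *These patterns have the following properties.*

- **(a)** *If $O\subseteq Q_i$ and $O'\subseteq Q_j$ have size at least $k$, then $\langle\mu(\xi_i,O),\mu(\xi_j,O')\rangle$ is within $\eta$ of $1$ when $i=j$, and within $\eta$ of $0$ otherwise.*
- **(b)** *If $i\neq j$, then $|Q_i\cap Q_j|<2k$.*
- **(c)** *If $O\subseteq Q_j$ has size at least $k$, then fewer than $2k$ nodes $v\notin Q_j$ satisfy $|(W\mu(\xi_j,O))_v|>1/2$.*
- **(d)** *Every seed has at least $t/2$ nodes in some $Q_j$.*

*Proof.* Let $O\subseteq Q_j$ have size at least $k$. Put $\mu=\mu(\xi_j,O)$ and $\delta=\mu-\mu_{K_j}$. By the definition of types, $\langle\mu,\mu_{K_j}\rangle\ge1-2\varepsilon$, so $\langle\delta,\delta\rangle\le4\varepsilon$. For a flat vector $\nu$, applying (1) to $\delta\pm\sqrt\varepsilon\,\nu$ gives
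$$-\varepsilon\le-9s/k\le5\varepsilon\pm2\sqrt\varepsilon\,\langle\delta,\nu\rangle .$$
Therefore
$$|\langle\mu-\mu_{K_j},\nu\rangle|\le3\sqrt\varepsilon. \tag{3}$$

For (a), use (3) twice and then (2). The total error is $6\sqrt\varepsilon+12\varepsilon\le\eta$.

If (b) failed, the product $\xi_i\xi_j$ would be constant on some set $O\subseteq Q_i\cap Q_j$ of size $k$. Then $\mu(\xi_i,O)=\pm\mu(\xi_j,O)$, contrary to (a).

If (c) failed, Lemma 6 would give $k$ such nodes $v$ of type $0$ on $K_j$. Let $\nu$ equal $\operatorname{sgn}((W\mu)_v)/k$ on these nodes and zero elsewhere. Then $\langle\mu,\nu\rangle>1/2$ and $|\langle\mu_{K_j},\nu\rangle|\le\varepsilon$, contrary to (3).

For (d), let $K$ be a seed. By maximality, $c(K_j,K)\ne0$ for some $j$. At most $6\varepsilon t/(1-\varepsilon)$ nodes of $K$ then have type $0$ on $K_j$, and fewer than $k$ are mixed. All other nodes of $K$ lie in $Q_j$. ∎

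A *defect* of $Q_j$ is a pair of distinct nodes $u,v\in Q_j$ with $W_{uv}\ne\xi_j(u)\xi_j(v)$. By Lemma 7(a), if $O,O'\subseteq Q_j$ have size at least $k$, then
$$\text{at most }\eta|O||O'|\text{ pairs in }O\times O'\text{ are defects.} \tag{4}$$
We now improve this quadratic bound to a linear one.

**Lemma 8.** *The graph formed by the defects of $Q_j$ has degeneracy less than $40k$.*

*Proof.* After switching, assume that $\xi_j=1$ on $Q_j$. Suppose that the statement fails. Deleting one node if necessary, we obtain a set $U\subseteq Q_j$ of even size in which every node belongs to at least $39k$ defects.

Call a node of $U$ *heavy* if it belongs to more than $|U|/8$ defects within $U$. By (4), fewer than $k$ nodes are heavy. So at least $38k(|U|-k)/2\ge18k|U|$ defects join two nodes of $U$ that are not heavy.

Partition $U$ into pairs $P=\{u,u^*\}$ uniformly at random. Order each pair arbitrarily and put $\omega_P=e_u-e_{u^*}$. Define a matrix $M$ with zero diagonal by $M_{PP'}=\langle\omega_P,\omega_{P'}\rangle$ for $P\ne P'$. Its entries lie in $[-4,4]$. Since $\langle\omega_P,\omega_P\rangle\le2$, we have $\sigma(M)\le2s+2\le4s$.

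If $M_{PP'}\ne0$, then some defect joins $P$ to $P'$. If the graph of $M$ had degeneracy at least $k$, Lemma 3 would give a set of $2k$ nodes containing at least $k(k-1)/(1024s)$ ordered defects, contrary to (4). So the graph of $M$ always has fewer than $k|U|/2$ edges.

On the other hand, let $\{u,v\}$ be a defect whose ends are not heavy. With probability at least $1-(1+|U|/4)/(|U|-1)\ge1/2$, we have $u^*\ne v$ and neither $\{u^*,v\}$ nor $\{u,v^*\}$ is a defect. In that case the corresponding entry of $M$ is $\pm(W_{uv}+W_{u^*v^*}-2)\ne0$. Each edge of the graph of $M$ arises from at most four defects. Its expected number of edges is thus at least $18k|U|/8$, a contradiction. ∎

By Lemma 8, any $O\subseteq Q_j$ contains at most $40k|O|$ defects. Each of them adds at most $4$ to $z^TWz$ when $z\in[-1,1]^O$. Hence Lemma 5 applies to $\xi_j$ and every nonempty $O\subseteq Q_j$ with $\beta=160k$.

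### 4.3. An elimination ordering

We need two counting lemmas. The first bounds the edges that leave a pattern in large bundles.

**Lemma 9.** *Let $O\subseteq Q_j$. Let $F$ be a set of arcs $(u,v)$ with $u\in O$, $v\notin Q_j$ and $W_{uv}\ne0$. Suppose that out-degrees are at most $\Delta$, and that every head of an arc has in-degree at least $t/4$. Then $|F|\le1001\,\Delta|O|/L^2$.*

*Proof.* We may assume $F\neq\emptyset$, so $|O|\ge t/4\ge k$. There are at most $4\Delta|O|/t$ heads. Discard the heads $v$ with $|(W\mu(\xi_j,O))_v|>1/2$. By Lemma 7(c), this removes at most $2k|O|\le\Delta|O|/L^2$ arcs. Every arc $(u,v)$ of the remaining set $F'$ has $|\alpha_{uv}|\ge1/2$, in the notation of Lemma 5.

Let $X$ contain each remaining head independently with probability $p=t/\Delta$. Then $\mathbb E|X|\le4|O|$. Let $N_u$ be the number of out-neighbors of $u$ in $X$. This is a binomial variable of mean at most $t$, so $\mathbb EN_u^2\le2t\,\mathbb EN_u$. Hölder's inequality $\mathbb EN\le(\mathbb E\sqrt N)^{2/3}(\mathbb EN^2)^{1/3}$ then gives $\mathbb E\sqrt{N_u}\ge\mathbb EN_u/\sqrt{2t}$.

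Taking expectations in Lemma 5, we obtain
$$\frac{p|F'|}{2\sqrt{2t}}\le8s|O|+2(s+160k)|O|\le330k|O| .$$
Thus $|F'|\le1000k\Delta|O|/\sqrt t=1000\Delta|O|/L^2$. ∎

The second lemma is the source of the exact bound $s$ in Theorem 1.

**Lemma 10.** *Let $S\subseteq V$. For each $j$ in some index set, let $O_j\subseteq Q_j\cap S$ have size at least $k$. If every node lies in at most $2L^2$ of these sets, then $\sum_j|O_j|\le(s+\frac12)|S|$.*

*Proof.* Put $m_j=|O_j|$, $m=\sum_jm_j$ and $\mu_j=\mu(\xi_j,O_j)$. Let $g$ be random signs on $S$. Put $Z_j=\mu_j\cdot g$, and let $\gamma_j$ be the point of $[-\eta,\eta]$ nearest to $Z_j$. We test (1) on
$$y=g-\sum_j\gamma_jm_j\mu_j .$$
This vector is supported on $S$, and $\|y\|_\infty\le1+2L^2\eta=1+2/L$.

By symmetry among the coordinates of $O_j$, we have $\mathbb E[\gamma_jg]=\kappa_j\mu_j$, where $\kappa_j=m_j\mathbb E[\gamma_jZ_j]$. Since $\mathbb EZ_j^2=1/m_j$, $\mathbb EZ_j^4\le3/m_j^2$ and $Z_j^2-\gamma_jZ_j\le Z_j^4/\eta^2$, we get
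$$\kappa_j\ge1-3/(k\eta^2)\ge1-\eta .$$

Next we claim that
$$|\mathbb E\,\gamma_i\gamma_j|\le\frac{|O_i\cap O_j|}{m_im_j}. \tag{5}$$
For $i=j$, this follows from $|\gamma_i|\le|Z_i|$. For $i\ne j$, condition on the signs in $O_i\cap O_j$, which makes $\gamma_i$ and $\gamma_j$ independent. The conditional mean of $\gamma_i$ is an odd, $1$-Lipschitz function of the part of $Z_i$ coming from $O_i\cap O_j$. Its second moment is therefore at most $|O_i\cap O_j|/m_i^2$. The same holds for $j$, and Cauchy–Schwarz gives (5).

Using Lemma 7(a) and (5), we find
$$\begin{aligned}\mathbb E\,y^TWy&=-2\sum_j\kappa_jm_j\langle\mu_j,\mu_j\rangle+\sum_{i,j}m_im_j\,\mathbb E[\gamma_i\gamma_j]\,\langle\mu_i,\mu_j\rangle\\&\le-2(1-\eta)^2m+m+2L^2\eta m\;\le\;-(1-3/L)\,m .\end{aligned}$$
By (1), it follows that $(1-3/L)m\le s(1+2/L)^2|S|$. Hence $m\le(s+\frac12)|S|$. ∎

We can now prove the key step.

**Lemma 11.** *Every nonempty $S\subseteq V$ contains a node $u$ for which there is a set $J(u)$ of fewer than $2L^2$ indices such that:*

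- *$u\in Q_j$ for all $j\in J(u)$;*
- *fewer than $\Delta$ neighbors of $u$ in $S$ lie outside $\bigcup_{j\in J(u)}Q_j$.*

*Proof.* Call a set of neighbors of $u$ in $S$ *spread* if it has at most $\Delta/L^2$ nodes in each $Q_j$ that contains $u$.

Suppose first that some $u\in S$ has no spread set of size $\Delta$. Take a maximal spread set $Y$, and let $J(u)$ consist of the $j$ with $u\in Q_j$ and $|Y\cap Q_j|=\Delta/L^2$. By maximality, these $Q_j$ cover all neighbors of $u$ in $S\setminus Y$. If there were $2L^2$ such indices, Lemma 7(b) would give $|Y|\ge2\Delta-4L^4k>\Delta$. So $u$ is as required.

It remains to rule out the case in which every $u\in S$ has a spread set of size $\Delta$. In that case, draw arcs from each $u$ to the nodes of such a set. This gives $\Delta|S|$ arcs.

*Step 1: many arcs lie in fans.* For each node $v$, partition its in-neighbors into seeds and a remainder that contains no seed. Let $F_0$ be the set of arcs that come from remainders. By Lemma 4, each remainder has degeneracy below $t^{100}$, so $T(F_0)\le2t^{100}|F_0|$. Lemma 3 with $\theta=\Delta^{-1/2}=t^{-101}$ gives
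$$|F_0|\le4s\sqrt\Delta\,|S|\le\Delta|S|/3 .$$

For each seed $K$ in the partition at $v$, use Lemma 7(d) to choose $j$ with $|K\cap Q_j|\ge t/2$. Call the set of arcs from $K\cap Q_j$ to $v$ a *fan with label $j$*. Fans are pairwise disjoint, and each has between $t/2$ and $t$ arcs. Together they contain at least $\Delta|S|/3$ arcs.

Let $f(u,j)$ be the number of fans with label $j$ that have $u$ as a tail. Then $\sum_jf(u,j)\le\Delta$. An arc of such a fan that leaves $u$ is *rare* if $f(u,j)<\Delta/L$, and *frequent* otherwise.

*Step 2: few arcs are rare.* Sample each fan independently with probability $p=L/\Delta$. Retain a sampled fan if none of its tails is a tail of more than $2L^2$ sampled fans. Let $O_j$ be the set of tails of retained fans with label $j$. Lemma 10 applies to the nonempty sets $O_j$, so $\sum_j|O_j|\le\frac32s|S|$.

Consider a rare arc leaving $u$ in a fan $\Phi$ with label $j$. With probability at least $p(1-p)^{1/p}\ge p/4$, the fan $\Phi$ is the only one sampled among those counted by $f(u,j)$. Given this event, any fixed tail of $\Phi$ is a tail of at least $2L^2$ other sampled fans with probability at most $L^{2L^2}/(2L^2)!\le1/(2t)$. So $\Phi$ is then retained with probability at least $1/2$.

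For fixed $u$ and $j$, the resulting events are disjoint for different fans $\Phi$, and each implies $u\in O_j$. Every rare arc therefore contributes at least $p/8$ to $\mathbb E\sum_j|O_j|$. Hence there are at most $12s\Delta|S|/L$ rare arcs.

*Step 3: the frequent arcs give a contradiction.* Discard the fans in which more than half of the arcs are rare. Let $F_1$ be the set of frequent arcs in the other fans. Each of these fans has at least $t/4$ arcs in $F_1$, and
$$|F_1|\ge\frac12\Big(\frac13-\frac{24s}L\Big)\Delta|S|\ge\frac{\Delta|S|}8 .$$

Put $O'_j=\{u:f(u,j)\ge\Delta/L\}\subseteq Q_j$. Each node lies in at most $L$ of these sets, so $\sum_j|O'_j|\le L|S|$. The arcs of $F_1$ with label $j$ have their tails in $O'_j$. At most $\Delta|O'_j|/L^2$ of them have their head in $Q_j$, because the out-neighborhoods are spread. At most $1001\Delta|O'_j|/L^2$ have their head outside $Q_j$, by Lemma 9. Therefore $|F_1|\le1002\Delta|S|/L$, a contradiction. ∎

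*Proof of Theorem 1.* Order $V$ by repeatedly removing a node given by Lemma 11, and call this the *first order*. Each node $u$ comes with a set $J(u)$. Fewer than $\Delta$ later neighbors of $u$ lie outside $\bigcup_{j\in J(u)}Q_j$; call these its *exceptional* neighbors.

Put $Q'_j=\{u:j\in J(u)\}$ and $U=Q_j\setminus Q'_j$. By Lemma 7(b), each node of $U$ has at most $\Delta+4L^2k\le2\Delta$ later neighbors in $Q_j$. So $U$ contains at most $4\Delta|U|$ ordered adjacent pairs. If $|U|\ge k$, it contains at least $(1-\eta)|U|^2$ such pairs, by Lemma 7(a). In either case $|U|\le5\Delta$.

Each node lies in fewer than $2L^2$ of the sets $Q'_j$. Apply Lemma 10 to those sets $Q'_j\cap S$ that have size at least $k$. Since $s$ is an integer, every nonempty $S$ has a node lying in at most $s$ of them. Repeatedly removing such a node gives a *second order*.

Obtain $P_j$ from $Q'_j$ by deleting its last $k$ nodes in the second order, or all its nodes if there are fewer. Every node lies in at most $s$ of the sets $P_j$, and $|Q_j\setminus P_j|\le6\Delta$. Let $\zeta_j$ be the restriction of $\xi_j$ to $P_j$, and put
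$$R=W-\sum_j(\zeta_j\zeta_j^T)^\circ .$$

The entries of $R$ have absolute value at most $s+1\le L$. We assign each pair $\{u,v\}$ with $R_{uv}\ne0$ to one of its ends.

- If the pair lies in at least two sets $P_j$, assign it to either end. By Lemma 7(b), each node receives at most $2ks^2$ such pairs.
- If it lies in exactly one $P_j$, it is a defect of $Q_j$. By Lemma 8, these pairs can be assigned so that each node receives at most $40ks$.
- If it lies in no $P_j$, it is an edge. Say that $u$ precedes $v$ in the first order. If $v$ is an exceptional neighbor of $u$, assign the pair to $u$. Otherwise $v\in Q_j$ for some $j\in J(u)$. If $v\notin P_j$, assign the pair to $u$. If $v\in P_j$, then $u\in Q_j\setminus P_j$, and we assign the pair to $v$. Each node receives at most $\Delta+12L^2\Delta+6s\Delta$ such pairs.

In total, each node receives at most $13L^2\Delta$ pairs. Replace each pair by $|R_{uv}|$ parallel edges with the sign of $R_{uv}$, directed away from the end to which it is assigned. The out-degrees are at most $13L^3\Delta$, so $R$ is a sum of $26L^3\Delta$ signed forests. Two supports share fewer than $2k$ nodes. Both numbers are at most $(2s)^C$ for an absolute constant $C$. ∎

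### 4.4. Lower bounds

The number of patterns per node in Theorem 1 is optimal, and the number of forests must grow at least quadratically.

**Proposition 5.**

1. *For all integers $s\ge1$ and $r\ge0$, there is a graph with positive edges and $\sigma(W)\le s$ that has no $(s-1,r)$-decomposition.*
2. *There is a constant $c'>0$ such that, for every large $s$, some signed graph with $\sigma(W)\le s$ has no $(s,c's^2)$-decomposition.*

*Proof.* (1) Take the Hamming graph on $\{1,\dots,q\}^s$. Its axis-parallel lines give an $(s,0)$-decomposition, so $\sigma(W)\le s$. The orthogonal projection $\Pi=(I-\mathbf 1\mathbf 1^T/q)^{\otimes s}$ satisfies $W\Pi=-s\Pi$. It has trace $(q-1)^s$, and its off-diagonal entries have absolute value at most $1/q$. An $(s-1,r)$-decomposition would give $W-R+(s-1)I\succeq0$, and hence
$$0\le\operatorname{tr}\big((W-R+(s-1)I)\Pi\big)\le-(q-1)^s+2rq^{s-1}.$$
This fails for large $q$.

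(2) Sign the complete graph on $n=\lfloor s^2/5\rfloor$ nodes at random. By Hoeffding's inequality, each pattern $y$ has $y^TWy<-s\|y\|_1$ with probability at most $e^{-s^2/4}$. Since $3^ne^{-s^2/4}\to0$, at least half of the $2^{n(n-1)/2}$ signings have $\sigma(W)\le s$.

In an $(s,r)$-decomposition, there are at most $(2sn+1)^{sn}=2^{o(n^2)}$ choices for the patterns. Since $\sum_{u<v}|R_{uv}|\le rn$, there are at most $2^{rn}\binom{n^2+rn}{rn}$ choices for $R$. The latter number is at most $2^{n^2/4}$ when $r/n$ is a sufficiently small constant. ∎

## 5. Stability of synchronous dynamics

Proposition 3 and Theorem 1 give a stable network at most $2h$ patterns per node. We now remove the factor two, at the price of more forests. The resulting decomposition includes the diagonal of the weight matrix.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $(G,w,\ell)$ be stable, with $0\le\ell_u\le h$ for all $u$, where $h\ge1$ is an integer. Then*
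$$W+\operatorname{diag}(\ell)=\sum_j\xi_j\xi_j^T+D+R,$$
*where the $\xi_j$ are patterns, $D$ is a nonnegative diagonal matrix, and $R$ is a sum of at most $(2h)^{Ch}$ signed forests. In particular, each node $u$ lies in at most $\ell_u$ supports.*

By Proposition 3 and Theorem 1, $W$ has a $(2h,r)$-decomposition with $1\le r\le(2h)^{O(1)}$. Denote its patterns by $\zeta_j$, their supports by $P_j$, and its sum of forests by $R_0$. Put $B=(60h^4r)^2$. The following lemma produces an oscillation whenever there are too many large patterns. It uses the pigeonhole argument of Siegel's lemma.

**Lemma 12.** *Every nonempty $S\subseteq V$ contains a node $u$ that lies in at most $\ell_u$ supports $P_j$ with $|P_j\cap S|\ge B^{2h}$.*

*Proof.* Suppose not. Then each $u\in S$ lies in at most $2h-1$ supports with $|P_j\cap S|<B^{2h}$. So there is an $i\in\{0,\dots,2h-1\}$ such that no support containing $u$ has $B^i\le|P_j\cap S|<B^{i+1}$. One value of $i$ works for all nodes of a set $S_1$ of size at least $|S|/(2h)$.

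Join two nodes of $S_1$ if their entry in $R_0$ is nonzero, or if they lie in a common support with $|P_j\cap S|<B^i$. This graph has average degree at most $2r+2hB^i$. By Turán's theorem, it has an independent set $S_2$ with
$$|S_2|\ge\frac{|S|}{10h^2rB^i}.$$

Let $J=\{j:|P_j\cap S|\ge B^{i+1}\}$. The map that sends $X\subseteq S_2$ to $(\zeta_j\cdot\mathbf 1_X)_{j\in J}$ takes at most $\prod_{j\in J}(|P_j\cap S|+1)$ values. We have $\sum_j|P_j\cap S|\le2h|S|$, and the function $\log_2(a+1)/a$ is decreasing. Hence
$$\sum_{j\in J}\log_2(|P_j\cap S|+1)\le2h|S|\,\frac{(2h+1)\log_2B}{B^{i+1}}<|S_2| .$$
Two distinct subsets therefore have the same image. The difference of their indicator vectors is a nonzero pattern $y$, supported on $S_2$, with $\zeta_j\cdot y=0$ for all $j\in J$.

Let $u$ be in the support of $y$. Since $S_2$ is independent, $(R_0y)_u=0$, and so
$$y_u(Wy)_u=\sum_{j:\,u\in P_j}\big(y_u\zeta_j(u)\,(\zeta_j\cdot y)-1\big).$$
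If $u\in P_j$ and $j\notin J$, then $|P_j\cap S|<B^i$. In that case $P_j\cap S_2=\{u\}$, and the corresponding term is zero. Each term with $j\in J$ equals $-1$, and there are at least $\ell_u+1$ such terms. Thus $y_u(Ay)_u<0$ throughout the support of $y$. By Lemma 2, this contradicts stability. ∎

*Proof of Theorem 2.* Order $V$ by repeatedly removing a node given by Lemma 12. Obtain $\xi_j$ from $\zeta_j$ by setting to zero the last $B^{2h}$ nodes of $P_j$, or all of them if there are fewer. Each node $u$ now lies in at most $\ell_u$ supports. Let $D_{uu}$ be $\ell_u$ minus this number of supports.

The matrix $(\zeta_j\zeta_j^T-\xi_j\xi_j^T)^\circ$ consists of signed edges inside $P_j$, each with at least one deleted end. Direct each of these edges towards a deleted end. Over all $j$, the out-degrees are at most $2hB^{2h}$. Adding these edges to $R_0$ gives a sum $R$ of at most $r+4hB^{2h}\le(2h)^{Ch}$ signed forests. ∎

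**Remark 1.** The Hamming graphs of Proposition 5, with $s=h$, are stable with loops of weight $h$. So no number of forests depending only on $h$ allows $h$ patterns per node to be replaced by $h-1$. For the loops of weight $0$ and $1$ considered in [8], Theorem 2 says that every stable graph is a sum of node-disjoint cliques, each positive up to switching, and an absolutely bounded number of signed forests.

## 6. Periodic dynamics, approximation and cuts

Theorem 1 determines the stabilizing weight up to a polynomial.

**Corollary 1.** *There is an absolute constant $C$ such that every signed graph with stabilizing weight $\tau$ has a $(2\tau,(2\tau)^C)$-decomposition. Moreover, for any class of signed graphs, the following are equivalent:*

1. *Loops of one fixed weight make all its members stable for the parallel scheme.*
2. *Loops of one fixed weight make all its members stable for every periodic update scheme.*
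3. *For some $s$ and $r$, all its members have $(s,r)$-decompositions.*

*Proof.* Proposition 3 and Theorem 1 give the first statement and show that 1 implies 3. Proposition 4 shows that 3 implies 2, and clearly 2 implies 1. ∎

The quantity $\sigma$ is a maximum over exponentially many patterns. For matrices with arbitrary weights, an $\tilde O(n^{1/3})$-approximation is given in [2]. For signed graphs, we obtain a guarantee that does not depend on $n$.

**Corollary 2.** *There are an absolute constant $C$ and a polynomial-time algorithm that, given a signed graph with stabilizing weight $\tau$, computes an integer $h$ with $\tau\le h\le(2\tau)^C$. Loops of weight $h$ make the graph stable for every periodic update scheme.*

*Proof.* Let $\vartheta$ be the minimum, over real matrices $Z$ with zero diagonal, of
$$\max\Big\{\max_u\sum_v|Z_{uv}|,\;-\lambda_{\min}(W-Z-Z^T)\Big\}.$$
This function of $Z$ is convex, with Lipschitz constant polynomial in $n$. Its minimum is attained with all entries in $[-n,n]$. The ellipsoid method [11] therefore computes an integer $\tilde\vartheta\in[\vartheta,\vartheta+2]$ in polynomial time.

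For an optimal $Z$ and a pattern $y$, we have $y^TWy\ge-\vartheta\|y\|_1+2y^TZy\ge-3\vartheta\|y\|_1$. Thus $\sigma(W)\le3\vartheta$.

Conversely, given an $(s,r)$-decomposition, direct each forest towards its roots. This writes $R=Z+Z^T$ with absolute row sums of $Z$ at most $r$. Also $W-R+sI\succeq0$. Hence $\vartheta\le\max(s,r)$, which is polynomial in $\tau$ by Corollary 1. By Proposition 3, we may output $h=\max(1,3\tilde\vartheta)$. ∎

Finally, consider unsigned graphs. Edwards [6] proved that every connected graph has a cut with at least $|E|/2+(n-1)/4$ edges. We characterize the hereditary classes (those closed under induced subgraphs) in which the excess over $|E|/2$ is at most linear.

**Corollary 3.** *For a hereditary class $\mathcal G$ of graphs, the following are equivalent:*

1. *There is a constant $c$ such that every $G\in\mathcal G$ has maximum cut at most $|E|/2+cn$.*
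2. *There is a constant $c$ such that every $G\in\mathcal G$ differs in at most $cn$ edges from the intersection graph of a family of sets $(X_u)_{u\in V}$, where each set has at most $c$ points and any two points lie together in at most $c$ of the sets.*

*Proof.* Give all edges sign $1$. If $y\in\{-1,1\}^V$ defines a cut of size $e(y)$, then $y^TWy=2|E|-4e(y)$.

Assume 1. Applying this identity to induced subgraphs gives $\sigma(W)\le4c$. Take the decomposition of Theorem 1, and let $X_u$ be the set of indices of the supports containing $u$. A pair on which $G$ and the intersection graph disagree either has $R_{uv}\ne0$ or lies in two supports. There are $O(n)$ pairs of each kind, so 2 holds.

Assume 2, and let $N$ be the incidence matrix with rows $\mathbf 1_{X_u}$. Each set $X_u$ shares two or more points with at most $c^3$ other sets. Hence the entries of $W-NN^T$ have absolute values summing to $O(n)$. Since $NN^T\succeq0$, we get $y^TWy\ge-O(n)$ for every $y\in\{-1,1\}^V$, which is 1. ∎

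## 7. Discussion

We have shown that a signed graph can be stabilized by loops of bounded weight exactly when it is the sum of a Hebbian graph, with boundedly many patterns per node, and boundedly many forests. The description is quantitative, but it is not an exact test for a given loop weight. Passing from stability to a decomposition and back changes the weight polynomially.

Three questions remain. First, our proof of Theorem 1 gives $O(s^{8083})$ forests, with no attempt at optimization, while Proposition 5 requires only $\Omega(s^2)$. Determining the right exponent would require a better understanding of Lemma 4. Second, we do not know whether the exact bound of Theorem 2 can be achieved with polynomially many forests. Third, our arguments rely on the edge weights being $\pm1$. It would be interesting to know whether every stable symmetric integer matrix with bounded diagonal is the sum of a positive semidefinite matrix with bounded diagonal and a sparse matrix.
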